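# The Price of Agnosticism in Robust Statistical Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study statistical watermarks that are at once distortion-free, model-agnostic and robust. Huang et al. (2023) found the optimal robust watermark for a detector that knows the model. We determine how much of this robustness is available to a detector that does not, with no independence assumption on the tokens. Against substitutions, and against perturbations measured by a semantic embedding, almost nothing is lost. One detector attains a $1-\epsilon$ fraction of the optimal radius for every model, at the cost of a factor $\Theta(\epsilon^2)$ in the Type I error exponent, and this factor is tight. Against insertions and deletions the answer is the opposite. Over every vocabulary there are models of $n$ tokens for which a model-aware watermark survives $\Omega(n)$ edits with Type I error $\exp(-n^{1-o(1)})$, while a single attack with $o(n)$ edits erases every model-agnostic watermark. We show that the worst-case ratio of the two radii is $\exp((\ln n)^{1/2+o(1)})$. Finally, for an arbitrary perturbation graph, we identify a geometric quantity that determines the required text length up to a polynomial.

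## 1 Introduction

A statistical watermark lets the provider of a language model recognize its outputs by coupling them with a secret key (Aaronson, 2022; Kirchenbauer et al., 2023; Christ et al., 2024). Three properties are usually asked of it (Kuditipudi et al., 2024). It should be *distortion-free*, so that the law of the text is unchanged. It should be *model-agnostic*, because the detector rarely knows the prompt and hence does not know that law. It should be *robust*, because texts are edited before they reach the detector.

Huang et al. (2023) cast watermarking as hypothesis testing and treated the last two properties separately. Without perturbations, they showed that agnosticism is cheap once the model has enough entropy. With perturbations, they characterized the best watermark by a linear program, whose solution depends on the model. This leaves open the case in which watermarks are deployed: *if a model can be watermarked robustly at all, can this be done with a detector that does not know the model?*

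The answer depends sharply on the kind of perturbation. Our contributions are the following.

- For substitutions and semantic perturbations, we construct a model-agnostic watermark that nearly attains the model-aware radius for every model (Theorem 3.1). We prove that its loss in the error exponent is optimal up to a constant, and that the key must be secret (Theorem 3.3).
- For insertions and deletions, we prove that no such watermark exists (Theorem 3.5). With a vocabulary of size $10^5$, there are models for which a model-aware watermark survives editing 90% of the text, while editing a vanishing fraction reduces the power of every model-agnostic detector to its Type I error plus $1/n$.
- We quantify this loss. If the model-aware Type I error is $e^{-H}$, the ratio of the two edit radii is $\exp((\ln (n/H))^{1/2+o(1)})$, for $H$ ranging from a constant to $n^{1-o(1)}$ (Corollary 3.9).
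- For every perturbation graph, we bound the number of text segments needed from above and below by powers of a single margin parameter (Theorem 4.2).

### 1.1 Related works

Optimal detection has been studied for token-level schemes by Li et al. (2025) and Lattimore (2026), and at the sequence level by He et al. (2026). The optimal fixed detector of He et al. uses shared randomness whose law is tuned to the model, so it is not agnostic in the sense used here. Whether a decoder needs the encoder's side information is a classical question in information hiding (Cohen and Lapidoth, 2002). Here the side information is an arbitrary distribution.

Pseudorandom codes give watermarks that are robust, efficient and undetectable over many outputs (Christ and Gunn, 2024; Golowich and Moitra, 2024; Christ et al., 2025; Mazor et al., 2026). Their guarantees require a constant amount of entropy per token, and are not compared with the best radius for the model at hand. We make this comparison, under the weaker requirement of distortion-freeness. The impossibility results of Zhang et al. (2024) and Francati et al. (2025) apply to model-aware detectors too, so they do not measure the cost of agnosticism.

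Our scheme combines the tournament sampling of Dathathri et al. (2024) with the random features of Rahimi and Recht (2007). Selection among sampled sequences appears in Bahri and Wieting (2024), and locality-sensitive hashing in Hou et al. (2024). The closest construction is that of Yossef et al. (2026), who select among complete outputs by hashing an embedding and bound the power in terms of a semantic entropy. What Theorem 3.1 adds is optimality of the radius against worst-case attacks.

Ostrovsky and Rabani (2007) embed edit distance into $\ell_1$ with distortion $\exp(O(\sqrt{\ln n\ln\ln n}))$, and we use their theorem. A matching lower bound was recently given by OpenAI (2026). Our hard models borrow ideas from this literature: Fourier analysis of shifts and noise (Khot and Naor, 2006), recursive shifts (Andoni et al., 2010), and recursively interleaved periodic strings with phases (OpenAI, 2026). A distortion bound does not by itself defeat a generator with $n^{1-o(1)}$ bits of freedom, and our proof is self-contained.

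### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta(\Omega)$ for the distributions on a finite set $\Omega$. A *distance* is a symmetric function $d\ge0$ with $d(x,x)=0$, and $B(x,r)=\{y:d(x,y)\le r\}$. The edit distance $\mathrm{ed}(x,y)$ counts insertions, deletions and substitutions. $\mathrm{LCS}(x,y)$ is the length of a longest common subsequence. Substrings are contiguous.

## 2 Robust Agnostic Watermarking as a Hypothesis Testing Problem

We use the framework of Huang et al. (2023), in which the key is identified with a random rejection region. A *perturbation graph* assigns to each $x\in\Omega$ a set $out(x)\ni x$ of allowed modifications.

**Problem 2.1 (Robust model-agnostic watermarking).** A *watermark* of $\rho\in\Delta(\Omega)$ is a joint law $\mathcal P$ of an output $X\sim\rho$ and a region $R\subseteq\Omega$. It has *level* $\alpha$ if $\mathbb P(y\in R)\le\alpha$ for every $y\in\Omega$.

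An *attack* is a Markov kernel $A$ with $A(\cdot\mid x)$ supported on $out(x)$. It produces $Y\sim A(\cdot\mid X)$ with fresh randomness. The *Type II error* is $\sup_A\mathbb P(Y\notin R)$. When $out(x)=B(x,r)$, we denote it by $\beta_r(\mathcal P)$.

A family $\{\mathcal P_\rho\}_{\rho\in\mathcal Q}$ is *$\mathcal Q$-agnostic* if $R$ has the same law $\eta$ under every $\mathcal P_\rho$. It is *model-agnostic* if $\mathcal Q=\Delta(\Omega)$.

**Remark 2.2 (Knowledge of the attacker).** The attacker knows the model and the scheme, sees the text, and has unlimited computation. It does not see $R$. Huang et al. also let it see $R$. This makes no difference for model-aware watermarks (Lemma 2.3), but a large one for agnostic watermarks (Theorem 3.3(b)).

Let $\beta^*(\rho,r,\alpha)$ be the least value of $\beta_r$ over all level-$\alpha$ watermarks of $\rho$. We call this the *model-aware* optimum. It is given by the linear program in Section 4 of Huang et al. (Their printed program has the further constraint $\sum_x f(x)\le1$, which should be omitted.)

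**Lemma 2.3.** We have
$$1-\beta^*(\rho,r,\alpha)=\max\Big\{\sum_x\rho(x)f(x):\ f\in[0,1]^\Omega,\ \sum_{x\in B(y,r)}\rho(x)f(x)\le\alpha\ \ \forall y\Big\}.$$

*Proof.* Given a watermark, put $f(x)=\min_{y\in B(x,r)}\mathbb P(y\in R\mid X=x)$. The objective equals $1-\beta_r$, and the sum in the constraint for $y$ is at most $\mathbb P(y\in R)$. Conversely, given $f$, take $R=B(X,r)$ with probability $f(X)$, and $R=\emptyset$ otherwise. This attains the objective even against an attacker who sees $R$. ∎

**Definition 2.4 (Price of agnosticism).** The *robust entropy* of $\rho$ is
$$H_r(\rho)=-\ln\max_y\rho(B(y,r)).$$
The *price of agnosticism* $\Pi_d(H)$ is the infimum of all $C\ge1$ with the following property. For every $r>0$, some model-agnostic watermark of level $0.1$ has $\beta_{r/C}(\mathcal P_\rho)\le0.1$ for all $\rho$ with $H_r(\rho)\ge H$.

By Lemma 2.3, $H_r(\rho)\ge H$ holds exactly when $\rho$ has a model-aware watermark of level $e^{-H}$ with zero Type II error at radius $r$.

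### 2.1 Examples

Call $d$ *squared Euclidean* if $d(x,y)=\|\phi(x)-\phi(y)\|_2^2$ for some map $\phi$.

**Example 2.5 (Substitutions).** Hamming distance over any vocabulary is squared Euclidean, by one-hot encoding. So is every $\ell_1$ distance on a finite set, since $|a-b|$ is the squared $L^2$ norm of $\mathbf 1_{(-\infty,a]}-\mathbf 1_{(-\infty,b]}$.

**Example 2.6 (Semantic perturbations).** Let $E$ map texts or images to unit vectors. The cosine distance $1-\langle E(x),E(y)\rangle=\frac12\|E(x)-E(y)\|^2$ is squared Euclidean. The attacker may rewrite the output arbitrarily, provided that its embedding moves by at most $r$.

## 3 Statistical Limit in Robust Agnostic Watermarking

### 3.1 Rates under substitutions and semantic perturbations

Our first result shows that one law for the rejection region competes with the linear programs of all models at once.

**Theorem 3.1.** Let $d$ be squared Euclidean. Fix $s>0$, $\epsilon\in(0,1]$ and an integer $m\ge1$, and put $\alpha=\exp(-\epsilon^2m/1000)$. There is a law $\eta$ of level $\alpha$ such that for every $\rho\in\Delta(\Omega)$, every $r\in[\epsilon s,s]$ and every $\alpha_0>0$, some coupling $\mathcal P_\rho$ of $\rho$ and $\eta$ satisfies
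$$\beta_{r-\epsilon s}(\mathcal P_\rho)\le\beta^*(\rho,r,\alpha_0)+\alpha+2^m\alpha_0 .$$
When $\beta^*(\rho,r,\alpha_0)=0$, the generator uses only $2^m$ independent samples from $\rho$, and does not need to know $r$ or $\alpha_0$.

The generator plays a knockout tournament among $2^m$ complete outputs. In each round, the score of a text $y$ gains in expectation whenever $y$ is closer to the winner than to its opponent. The constraints of the linear program ensure that the attacker is unlikely to land near any opponent. The proof is in Appendix A.

**Remark 3.2 (Choice of parameters).** Suppose $H_r(\rho)\ge H$. With $s=r$ and $m=\lfloor H\rfloor$, both errors are $O(e^{-\Omega(\epsilon^2H)})$ at radius $(1-\epsilon)r$. So a total robust entropy of $O(\epsilon^{-2}\ln(1/\alpha))$ suffices, whatever the length and the vocabulary. For Hamming distance, $s=n$ gives one detector that is within $\epsilon n$ of the optimal radius of every model. The number of samples is $\alpha^{-O(1/\epsilon^2)}$. Polynomial dependence on $1/\alpha$ is necessary for any generator that returns one of its samples (Yossef et al., 2026).

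Neither the factor $\epsilon^2$ nor the secrecy of $R$ can be removed.

**Theorem 3.3.** Let $d$ be Hamming distance on $\{0,1\}^n$. Let $0<\epsilon\le1/3$, $H\ge\ln(5/\epsilon^2)$, $n\ge8H/\epsilon^2$ and $r=(1-\epsilon)n/2$. There is a class $\mathcal Q$ of models with $H_r(\rho)\ge H$ such that every $\mathcal Q$-agnostic watermark of level $\alpha$ satisfies the following.

(a) For some $\rho\in\mathcal Q$, we have $1-\beta_{(1-\epsilon)r}(\mathcal P_\rho)\le e^{18\epsilon^2H}\sqrt\alpha+e^{-4H}$.

(b) For some $\rho\in\mathcal Q$, an attacker who sees $R$ and makes at most $2\sqrt{Hn}$ substitutions achieves $\mathbb P(Y\in R)\le2\alpha+2e^{-2H}$.

**Corollary 3.4.** Let $H$ exceed an absolute constant. Every squared Euclidean distance has $\Pi_d(H)\le1+O(H^{-1/2})$. For Hamming distance on $\{0,1\}^n$ with $n\ge200H^2$,
$$\Pi_d(H)=1+\Theta(H^{-1/2}).$$

Both statements are proved in Appendix B.

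### 3.2 Rates under insertions and deletions

We now take $\Omega=[q]^n$ with edit distance. Put
$$\lambda_q=\min\{0.91,\ e/\sqrt q\},\qquad\delta_q=1-\sqrt{\lambda_q}.$$
Then $\delta_q>0.04$ for all $q\ge2$, and $\delta_q>0.9$ for $q\ge10^5$.

**Theorem 3.5.** Fix $q\ge2$ and $0<\delta<\delta_q$, and let $n$ be sufficiently large in terms of $q$ and $\delta$. For $\epsilon\in(0,1)$ define
$$J=\lceil\log_2(8\epsilon^{-1}\ln n)\rceil,\qquad L=(100J^5/\epsilon)^J,$$
and suppose $L\le\sqrt n$. There are a finite class $\mathcal Q\subset\Delta([q]^n)$ and a single attack with at most $\epsilon n$ edits such that the following hold.

(a) Every $\rho\in\mathcal Q$ has a model-aware watermark of level $e^{-n/L}$ with zero Type II error against $\delta n$ edits. That is, $H_{\delta n}(\rho)\ge n/L$.

(b) For every $\mathcal Q$-agnostic watermark of any level $\alpha$, and $\rho$ uniform in $\mathcal Q$,
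$$\mathbb P(Y\in R)\le\alpha+1/n .$$
This remains true if the generator may output any text in the support of $\rho$, with any probabilities.

In particular, $\epsilon=1/\ln n$ gives $L=\exp(O((\ln\ln n)^2))=n^{o(1)}$.

Each hard model is determined by a hidden vector of phases, and its entropy lies in moving these phases in directions that change the text a great deal. The text is built in $J$ levels. At each level, a cheap shift forces any Fourier character that sees the generator's choice to involve at least twice as many phases. Light substitution noise then damps every such character by a factor $n^{-2}$. A model-aware detector is unaffected, because it knows which texts to compare against. The proof is in Appendix C.

**Remark 3.6 (Role of insertions and deletions).** Hamming balls lie inside edit balls. By Theorem 3.1, the same models therefore have an agnostic watermark that survives $(\delta-o(1))n$ adversarial substitutions. The attack in Theorem 3.5 knows neither the model nor the scheme, and never queries the detector.

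**Remark 3.7 (Number of tokens).** Fix $\epsilon$ and put $h=1/L$, so that the hard models have robust entropy at least $h$ per token. Without perturbations, $\Theta(h^{-1}\ln(1/h))$ i.i.d. tokens of entropy $h$ suffice for agnostic detection (Huang et al., 2023). Here detection still fails at length $n=\exp(h^{-\Omega(1/\ln\ln(1/h))})$, which exceeds every polynomial in $1/h$.

The next result bounds the loss from above.

**Theorem 3.8.** For each $q\ge2$ there is a constant $C$ such that the following holds for all $n$, $r>0$ and $H\ge C$. Put $\Lambda=\max\{n/H,16\}$. There is a model-agnostic watermark of level $e^{-H/C}$ that, for every $\rho$ with $H_r(\rho)\ge H$, has Type II error at most $e^{-H/C}$ at edit radius
$$r\cdot\exp\big(-C\sqrt{\ln\Lambda\,\ln\ln\Lambda}\big).$$

**Corollary 3.9.** Fix $q\ge2$. There is a constant $C$ such that for large $n$ and $C\le H\le n\exp(-4(\ln\ln n)^2)$,
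$$\tfrac13\sqrt{\ln(n/H)}\ \le\ \ln\Pi_{\mathrm{ed}}(H)\ \le\ C\sqrt{\ln(n/H)\,\ln\ln(n/H)} .$$

The proofs are in Appendix D.

## 4 General Perturbation Graphs

We finally ask which perturbations admit robust agnostic watermarks in general. Fix a perturbation graph on a finite set $\Omega_0$ of segments, such as sentences, and a finite nonempty class $\mathcal Q_0\subset\Delta(\Omega_0)$. A text consists of $k$ segments. The attacker sees the whole text and perturbs each segment along the graph.

Let $\mathcal Q^{(k)}$ consist of all autoregressive models in which the law of each segment, given the earlier ones, belongs to $\mathcal Q_0$. Let $k_{\mathrm{minmax}}(\alpha,\beta)$ be the least $k$ for which some $\mathcal Q^{(k)}$-agnostic watermark of level $\alpha$ has Type II error at most $\beta$ for all these models.

**Definition 4.1 (Margin).** For a map $v$ from $\Omega_0$ to the unit ball of a Euclidean space and an attack $A$, put $Av(x)=\sum_yA(y\mid x)v(y)$. The *margin* is
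$$\gamma=\sup_v\ \min_{\rho\in\mathcal Q_0}\ \min_A\ \mathbb E\,\|Av(X)-Av(X')\|,$$
where $X,X'$ are independent samples from $\rho$.

**Theorem 4.2.** Let $\alpha,\beta\le0.1$, and suppose that all nonzero probabilities in $\mathcal Q_0$ are at least $1/M$. Then, for an absolute constant $C$,
$$\frac1{2M\gamma}\ \le\ k_{\mathrm{minmax}}(\alpha,\beta)\ \le\ \frac C{\gamma^2}\ln\frac1{\alpha\beta}.$$
The upper bound does not need the assumption on the probabilities.

The proof is in Appendix E.

**Remark 4.3 (Comparison with model-aware watermarks).** Suppose that each $\rho\in\mathcal Q_0$ is uniform on two segments with disjoint $out$-sets. A model-aware watermark needs only $\lceil\log_2(1/\alpha)\rceil$ segments, whatever the graph. At constant errors, an agnostic one needs between order $\gamma^{-1}$ and order $\gamma^{-2}$. The upper bound is attained by correlating a fixed embedding $v$ with a Gaussian key. Hence, up to squaring the length, every robust agnostic watermark for such a class can be replaced by one of this simple form.

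## 5 Conclusions

Whether a robust watermark can be made model-agnostic is decided by the geometry of the perturbations. Against substitutions and semantic perturbations, the three properties can be had together at almost the model-aware radius. Against insertions and deletions they cannot, and the loss is a factor $\exp((\ln n)^{1/2+o(1)})$. An agnostic guarantee for edits that approaches the model-aware radius must therefore use some property of language beyond robust entropy.

The results are statistical. They concern one output per key, the constants are large, and the hard models are artificial. The factor $\sqrt{\ln\ln(n/H)}$ in Corollary 3.9 remains open. So does the regime $H=hn$ with $h$ fixed, where Theorem 3.8 bounds the price by $h^{-o(1)}$ but we have no matching lower bound.

## A Proof of Theorem 3.1

**The region.** Let $g(x)=\cos(\langle\omega,\phi(x)\rangle+\theta)$, where $\omega\sim N(0,\frac2sI)$ and $\theta$ is independent and uniform on $[0,2\pi]$. Then
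$$|g|\le1,\qquad\mathbb E\,g(x)=0,\qquad\mathbb E\,g(x)g(y)=\tfrac12e^{-d(x,y)/s}.\tag{1}$$
Take independent copies $g_1,\dots,g_m$, and let $\eta$ be the law of
$$R=\Big\{y:\ \sum_{l=1}^mg_l(y)\ge\epsilon m/22\Big\}.$$
By Hoeffding's inequality, $\mathbb P(y\in R)\le\exp(-\epsilon^2m/968)\le\alpha$.

**The coupling.** Suppose first that $\rho(B(y,r))\le\alpha_0$ for all $y$. Place independent samples $X_1,\dots,X_{2^m}\sim\rho$ in a knockout tournament with $m$ rounds. In round $l$, a candidate $x$ beats its opponent $x'$ with probability
$$\tfrac12+\tfrac14\big(g_l(x)-g_l(x')\big).$$
Output the winner $X=X_I$.

Condition on all the candidates and fix an index $i$. Let $\mathcal F_l$ be generated by $g_1,\dots,g_l$ and the results of the first $l$ rounds. Let $E_l$ be the event that candidate $i$ wins its first $l$ matches. On $E_{l-1}$, its opponent $X'_l$ is $\mathcal F_{l-1}$-measurable, and $g_l$ is independent of $\mathcal F_{l-1}$. So $\mathbb P(E_l\mid\mathcal F_{l-1})=1/2$ on $E_{l-1}$ by (1), and therefore
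$$\mathbb P(E_m\mid\mathcal F_l)=2^{l-m}\mathbf 1_{E_l}.\tag{2}$$
Taking $l=0$ shows that $I$ is uniform and independent of the candidates. Hence $X\sim\rho$.

**Type II error.** Fix an attack of radius $r-\epsilon s$. Given $(I,X_I,Y)$, the other candidates are still independent samples from $\rho$. So, except with probability $2^m\alpha_0$, they all lie outside $B(Y,r)$.

Condition on the candidates, on $I=i$ and on $Y=y$, in a case where this event holds. Since $Y$ depends only on $X_i$ and fresh randomness, the conditional law of the tournament is $\mathbb Q=\mathbb P(\cdot\mid E_m)$. By (2) and (1),
$$\begin{aligned}\mathbb E_{\mathbb Q}[g_l(y)\mid\mathcal F_{l-1}]&=2\,\mathbb E[g_l(y)\mathbf 1_{E_l}\mid\mathcal F_{l-1}]\\&=\tfrac14\big(e^{-d(X_i,y)/s}-e^{-d(X_l',y)/s}\big)\\&\ge\tfrac14e^{-r/s}(e^\epsilon-1)\ \ge\ \epsilon/11.\end{aligned}$$
The Azuma–Hoeffding inequality gives $\mathbb Q(y\notin R)\le\exp(-\epsilon^2m/968)\le\alpha$. The Type II error is thus at most $\alpha+2^m\alpha_0$.

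**The general case.** Write $\beta^*=\beta^*(\rho,r,\alpha_0)$. The case $\beta^*=0$ is the one just treated, and $\beta^*=1$ is trivial. Otherwise let $f$ be optimal in Lemma 2.3, and decompose $\rho=(1-\beta^*)\rho_1+\beta^*\rho_2$ with $\rho_1=\rho f/(1-\beta^*)$. Every ball of radius $r$ has $\rho_1$-mass at most $\alpha_0/(1-\beta^*)$.

With probability $1-\beta^*$ run the tournament on $\rho_1$, and otherwise output a sample from $\rho_2$. The output has law $\rho$, and the Type II error is at most
$$\beta^*+(1-\beta^*)\Big(\alpha+\frac{2^m\alpha_0}{1-\beta^*}\Big)\le\beta^*+\alpha+2^m\alpha_0.\qquad∎$$

## B Proof of Theorem 3.3 and Corollary 3.4

**The models.** Let $\nu$ be uniform on $\{0,1\}^n$, and let $M=\lceil4e^H/\epsilon^2\rceil$. Then $M\le e^{2H}\le e^{\epsilon^2n/4}$. Draw $c_1,\dots,c_M$ independently from $\nu$. A ball of radius $r$ has $\nu$-measure at most $e^{-\epsilon^2n/2}$. So the probability that some ball contains $j=\lfloor4/\epsilon^2\rfloor+1$ of the points is at most
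$$2^n(Me^{-\epsilon^2n/2})^j\le(2/e)^n<1.$$
Fix points for which no ball does. For $z\in\{0,1\}^n$, let $\rho_z$ be the law of $z\oplus c_I$ with $I$ uniform in $[M]$. Then $H_r(\rho_z)\ge H$.

Choose $z\sim\nu$. By agnosticism, $z$ is independent of $R$. Since $X=x$ forces $z\in\{x\oplus c_i\}_i$, the conditional law of $X$ given $R$ has a density $w\le M$ with respect to $\nu$. It suffices to prove both bounds on average over $z$.

**Part (a).** Let $\theta=3\epsilon$, and flip each bit independently with probability $(1-\theta)/2$. Let $T_\theta$ be the corresponding noise operator. Hypercontractivity (O'Donnell, 2014, Chapter 9) states that $\|T_\theta w\|_2\le\|w\|_{1+\theta^2}$. The right side is at most $M^{\theta^2}$, because $0\le w\le M$ and $\mathbb E_\nu w=1$. Hence
$$\mathbb P(Y\in R\mid R)=\langle T_\theta w,\mathbf 1_R\rangle\le e^{18\epsilon^2H}\sqrt{\nu(R)},$$
and $\mathbb E\sqrt{\nu(R)}\le\sqrt\alpha$.

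The number of flips exceeds $(1-\epsilon)r\ge(1-2\epsilon)n/2$ with probability at most $e^{-\epsilon^2n/2}\le e^{-4H}$. In that case the attacker leaves $X$ unchanged, which adds at most $e^{-4H}$ to the bound.

**Part (b).** Let $t=2\sqrt{Hn}$ and $S=\{x:B(x,t)\subseteq R\}$. The attacker escapes unless $X\in S$. Suppose $S\neq\emptyset$, and let $a$ be the mean of $d(\cdot,S)$ under $\nu$. McDiarmid's inequality gives
$$\nu(S)\,\nu(R^c)\le e^{-2a^2/n}\,e^{-2\max\{t-a,0\}^2/n}\le e^{-t^2/n}=e^{-4H}.$$
By Markov's inequality, $\nu(R^c)\ge1/2$ except with probability $2\alpha$. When this holds, $\mathbb P(X\in S\mid R)\le M\nu(S)\le2e^{-2H}$. ∎

**Proof of Corollary 3.4.** For the upper bound, apply Theorem 3.1 with $s=r$, $m=\lfloor H\rfloor$, $\alpha_0=e^{-H}$ and $\epsilon=100/\sqrt H$. For the lower bound, apply Theorem 3.3(a) with $\epsilon=1/(5\sqrt H)$ and $\alpha=0.1$. The power at radius $(1-\epsilon)r$ is then at most $e^{0.72}\sqrt{0.1}+e^{-4H}<0.9$. ∎

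## C Proof of Theorem 3.5

Choose a prime $p\in[J^2,2J^2]$, and put $T=\lceil4Jp/\epsilon\rceil$ and $\tau=\epsilon/4$. Note that $J\to\infty$ as $n\to\infty$, uniformly in $\epsilon$.

Call two strings *$(\theta,\sigma)$-apart* if every substring $x'$ of the first and $y'$ of the second satisfy
$$\mathrm{LCS}(x',y')\le\theta(|x'|+|y'|)+\sigma .$$

**One segment.** For $j=0,\dots,J$ we define a vector space $Z_j$ over $\mathbb F_p$, a direction $u_j\in Z_j$, a random vector $N_j\in Z_j$, and words $w_j(z)$ for $z\in Z_j$, of length $b_j=(pT)^j$.

At level $0$, let $Z_0=\mathbb F_p$ and $u_0=1$, and let $w_0(z)$ be the single letter $z$. Let $N_0$ be uniform with probability $\tau$, and zero otherwise. Given level $j$, set
$$Z_{j+1}=(Z_j)^{\mathbb F_p},\qquad u_{j+1}=(i\,u_j)_{i\in\mathbb F_p},\qquad N_{j+1}=\big(N_j^{(i)}+S\,u_j\big)_{i\in\mathbb F_p}.$$
Here the $N_j^{(i)}$ are independent copies of $N_j$, and $S$ is independent and uniform on $\{0,\dots,p-1\}$.

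The word $w_{j+1}(z)$ is a concatenation of *rows* $t=0,\dots,T-1$. Each row is a concatenation of *cells* $i=0,\dots,p-1$. Cell $(t,i)$ contains
$$w_j(z_i+t\,u_j),$$
with the tag $i$ attached to every letter. Row $0$ determines $z$, so each $w_j$ is injective.

Write $Z,u,N,w,b$ for the objects at level $J$. The alphabet of $w$ has $p^{J+1}\le b$ letters. The three properties we need are Lemmas C.1–C.3 below.

**The models.** Let $\ell=\lceil\ln^2n\rceil$ and $k=\lfloor n/(b\ell)\rfloor$. Since $pT\le18J^5/\epsilon$ and $\ell\le4^J$, we have $b\ell\le L/2$. Hence $k\ge n/L\ge\sqrt n$.

For $z\in Z^k$, let $W(z)=w(z_1)\cdots w(z_k)$, where each letter is also tagged with the index of its segment. At most $kb\le n$ letters are available. Replace them by distinct words in $[q]^\ell$ from Lemma C.4, and append a fixed suffix of length less than $b\ell\le\sqrt n$ to reach length $n$. This defines an injective map $\Phi:Z^k\to[q]^n$.

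For $a\in\mathbb F_p^k$, write $au=(a_1u,\dots,a_ku)$. Let $\rho_z$ be the law of $\Phi(z+au)$ for uniform $a$, and let $\mathcal Q=\{\rho_z:z\in Z^k\}$. A uniform $z$ gives a uniform member of $\mathcal Q$.

**Part (a).** We first show that if $a$ and $a'$ agree in $\kappa k$ coordinates, then
$$\mathrm{LCS}\big(\Phi(z+au),\Phi(z+a'u)\big)\le(\lambda_q+\kappa+o(1))\,n.\tag{3}$$
Different segments have different tags. So Lemma C.3 gives
$$\mathrm{LCS}\big(W(z+au),W(z+a'u)\big)\le(\kappa+5/J)\,kb.\tag{4}$$

View a common subsequence of the two texts as an increasing matching of positions. At most $2\sqrt n$ matches touch a suffix. Divide the others into *groups*, according to the pair of codeword positions that they join. Each group is a run of consecutive matches. So the groups span disjoint intervals in each text, and there are at most $2kb$ of them.

By Lemma C.4, the groups that join different letters contain at most $\lambda_qn+2kb\ell/\sqrt{\ln n}$ matches in total.

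The groups that join equal letters are the edges of a bipartite graph on codeword positions. Any set of disjoint edges is a common subsequence of the two words in (4). By König's theorem, the graph has a vertex cover of size at most $(\kappa+5/J)kb$. Each vertex accounts for at most $\ell$ matches. Since $kb\ell\le n$, this proves (3).

Now fix $y\in[q]^n$ with $\pi:=\rho_z(B(y,\delta n))>0$, and put $c=(1-\delta)^2-\lambda_q>0$. For each $x\in B(y,\delta n)$, choose a set $I_x$ of at least $(1-\delta)n$ positions of $y$ that spell a subsequence of $x$. Let $X,X'$ be independent samples from $\rho_z$ conditioned on the ball. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{LCS}(X,X')\ge\mathbb E|I_X\cap I_{X'}|=\sum_{t=1}^n\mathbb P(t\in I_X)^2\ge(\lambda_q+c)\,n.$$
So $\mathrm{LCS}(X,X')\ge(\lambda_q+c/2)n$ with probability at least $c/2$. By (3), this forces $\kappa\ge c/4$ for large $n$.

Two independent uniform vectors $a,a'$ have $\kappa\ge c/4$ with probability at most $2^kp^{-ck/4}\le e^{-3k}$. Therefore $\pi^2c/2\le e^{-3k}$, and $\pi\le e^{-k}\le e^{-n/L}$ for large $n$. Lemma 2.3 now gives (a).

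**The attack.** Given the text $\Phi(z')$, draw $\mathbf N\in Z^k$ whose coordinates are independent copies of $N$, and output $\Phi(z'+\mathbf N)$. If this takes more than $\epsilon n$ edits, or if the text is not in the image of $\Phi$, leave it unchanged.

The costs $\mathrm{ed}(w(z'_i),w(z'_i+\mathbf N_i))/b$ are independent and lie in $[0,1]$. By Lemma C.1 their means are at most $\epsilon/2$. One edit of a letter costs at most $\ell$ edits of the text. By Hoeffding's inequality, the budget is exceeded with probability at most $e^{-k\epsilon^2/2}$. This is at most $e^{-n^{1/4}/2}$, because $\epsilon^{-4}\le L\le\sqrt n\le k$.

**Part (b).** For a fixed region $R$, define functions on $Z^k$ by
$$f(z)=\mathbf 1\{\Phi(z)\in R\},\qquad F(z)=\mathbb E f(z+\mathbf N).$$
The generator for $\rho_z$ outputs some $\Phi(z+au)$, and the law of $R$ does not depend on $z$. So, for uniform $z$,
$$\mathbb P(Y\in R)\le\mathbb E_R\,\mathbb E_z\max_aF(z+au)+e^{-n^{1/4}/2}.\tag{5}$$

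Let $\zeta$ be a primitive $p$-th root of unity. The characters of $Z^k$ are $z\mapsto\zeta^{\sum_i\chi_i(z_i)}$, where the $\chi_i$ are linear functionals on $Z$. For $\xi\in\mathbb F_p^k$, let $f_\xi$ and $F_\xi$ be the projections of $f$ and $F$ onto the characters with $(\chi_i(u))_i=\xi$. Let $|\xi|$ count the nonzero coordinates of $\xi$. Then
$$F_\xi(z+au)=\zeta^{\langle\xi,a\rangle}F_\xi(z),\qquad\|F_\xi\|_2\le n^{-2|\xi|}\|f_\xi\|_2,$$
where the inequality is Lemma C.2 applied in each segment.

The function $F_0(z)$ is the average of $F(z+au)$ over $a$, so it is real and has mean $\mathbb E_zf$. Also $\sum_\xi\|f_\xi\|_2^2=\|f\|_2^2\le1$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E_z\max_aF(z+au)&\le\mathbb E_zf+\sum_{\xi\ne0}n^{-2|\xi|}\|f_\xi\|_2\\&\le\mathbb E_zf+\big((1+pn^{-4})^k-1\big)^{1/2}.\end{aligned}$$
The last term is at most $2n^{-3/2}$, since $kp\le n$. The level constraint gives $\mathbb E_R\mathbb E_zf\le\alpha$. Substituting into (5) proves (b). ∎

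### C.1 Supporting lemmata

**Lemma C.1 (The noise is cheap).** For every $z\in Z$, $\ \mathbb E\,\mathrm{ed}(w(z),w(z+N))\le\epsilon b/2$.

*Proof.* Let $c_j=\max_z\mathbb E\,\mathrm{ed}(w_j(z),w_j(z+N_j))/b_j$, so that $c_0\le\tau$.

At level $j+1$, first add $(N_j^{(i)})_i$. This costs at most $c_jb_j$ per cell in expectation. Then add $Su_j$ to every coordinate. The new row $t$ is the old row $t+S$, so it suffices to delete the first $S$ rows and append $S$ rows. This costs at most $2Spb_j$, whose mean is at most $(p/T)b_{j+1}$.

Hence $c_{j+1}\le c_j+p/T$, and $c_J\le\tau+Jp/T\le\epsilon/2$. ∎

**Lemma C.2 (The noise hides $u$).** If $\chi$ is a linear functional on $Z_j$ with $\chi(u_j)\ne0$, then $|\mathbb E\,\zeta^{\chi(N_j)}|\le(1-\tau)^{2^j}$. For $j=J$ this is at most $n^{-2}$.

*Proof.* For $j=0$ the expectation equals $1-\tau$. At level $j+1$, write $\chi=(\chi_i)_i$ and $\xi_i=\chi_i(u_j)$. Averaging over $S$ gives
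$$\mathbb E\,\zeta^{\chi(N_{j+1})}=\mathbf 1\Big\{\sum_i\xi_i=0\Big\}\prod_i\mathbb E\,\zeta^{\chi_i(N_j)}.$$
Since $\chi(u_{j+1})=\sum_ii\,\xi_i\ne0$, some $\xi_i$ is nonzero. If the indicator equals one, then at least two are nonzero, and the induction hypothesis applies to two factors. Finally, $\tau2^J\ge2\ln n$. ∎

**Lemma C.3 (Moving along $u$ is expensive).** For $z\in Z_j$ and $a\in\mathbb F_p\setminus\{0\}$, the words $w_j(z)$ and $w_j(z+au_j)$ are $(2j/p,\ b_j/p)$-apart. In particular,
$$\mathrm{LCS}(w(z),w(z+au))\le(4J+1)b/p\le5b/J.$$

*Proof.* At level $0$ the two letters differ. At level $j+1$, take nonempty substrings of the two words, of total length $s$, and an increasing matching between them. Group the matches by the pair of cells that they join. As before, the groups span disjoint intervals in each word.

The two substrings meet at most $s/b_j+4$ cells, so there are at most $s/b_j+3$ groups. For the same reason, at most $s/(pb_j)+3$ pairs of rows are joined.

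Because of the tags, a group joins cells $(t,i)$ and $(t',i)$ with the same $i$. Their contents are
$$w_j(z_i+t\,u_j)\qquad\text{and}\qquad w_j\big(z_i+(t'+ai)\,u_j\big).$$
For a given pair of rows, exactly one $i$ satisfies $t=t'+ai$ in $\mathbb F_p$. The group with this $i$ has at most $b_j$ matches. The induction hypothesis applies to the intervals spanned by every other group. The number of matches is therefore at most
$$\frac{2j}p\,s+\frac{b_j}p\Big(\frac s{b_j}+3\Big)+b_j\Big(\frac s{pb_j}+3\Big)\le\frac{2(j+1)}p\,s+6b_j.$$
Since $T\ge6$, we have $6b_j\le b_{j+1}/p$. ∎

**Lemma C.4 (Reduction of the alphabet).** For large $n$ and $\ell=\lceil\ln^2n\rceil$, there are $n$ distinct words in $[q]^\ell$ that are pairwise $(\lambda_q/2,\ \ell/\sqrt{\ln n})$-apart.

*Proof.* Let $t=9$ if $\lambda_q=0.91$, and $t=e/\sqrt q$ otherwise. In both cases $qt^2\ge e^2$ and $1+t\le(qt^2)^{\lambda_q/2}$.

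Choose the words independently and uniformly. Consider substrings of two different words, of total length $s$, and an integer $j\ge\lambda_qs/2$. They have a common subsequence of length $j$ with probability at most
$$\binom s{2j}q^{-j}\le(1+t)^s(qt^2)^{-j}\le e^{-2(j-\lambda_qs/2)}.$$
By a union bound, some pair fails to be apart with probability at most $n^2\ell^4e^{-2\ell/\sqrt{\ln n}}<1$. The words are distinct because $\lambda_q+1/\sqrt{\ln n}<1$. ∎

## D Proof of Theorem 3.8 and Corollary 3.9

**The embedding.** Ostrovsky and Rabani (2007) prove that $(\{0,1\}^b,\mathrm{ed})$ embeds into $\ell_1$ with distortion $\exp(O(\sqrt{\ln b\ln\ln b}))$.

The same holds for $[q]^b$, with a constant depending on $q$. To see this, encode a letter with bits $c_1,\dots,c_t$ as $110c_10c_2\cdots0c_t0$. Distances grow by at most the codeword length. Conversely, $j$ binary edits leave all but $j$ codewords intact, and $11$ occurs only at the start of a codeword. So the original words have a common subsequence of length at least $b-j$, and distance at most $2j$.

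**Blocks.** Let $b=\lceil C_1\Lambda^2\rceil$ for a large absolute constant $C_1$. Split $[n]$ into $K=\lceil n/b\rceil$ consecutive blocks of length at most $b$. Let $d_b(x,y)\ge\mathrm{ed}(x,y)$ be the sum of the edit distances between corresponding blocks. Embedding each block gives a squared Euclidean distance $d'$ with
$$d_b\le d'\le D\,d_b,\qquad D=\exp\big(O(\sqrt{\ln\Lambda\ln\ln\Lambda})\big).$$
Balls of $d'$ lie inside edit balls, so $H_r(\rho)\ge H$ also holds for $d'$. Apply Theorem 3.1 with $s=r$, $\epsilon=1/2$ and $m=\lfloor H\rfloor$. We obtain a region $R_0$ of level $e^{-m/4000}$, with Type II error at most $e^{-m/4000}+(2/e)^H$ at $d'$-radius $r/2$.

**Realignment.** A *realignment* of $y$ is obtained by cutting $y$ into $K$ consecutive pieces, possibly empty, and truncating or padding each piece with a fixed letter to the length of the corresponding block. Let $R$ be the set of texts that have a realignment in $R_0$.

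If $K=1$ there is only one realignment. Otherwise $K\le2n/b\le2\Lambda H/b$, and the number of realignments is at most
$$\binom{n+K}K\le(e(b+1))^K\le e^{m/8000}$$
when $C_1$ is large. So $R$ has level $e^{-m/8000}$.

Suppose $\mathrm{ed}(X,Y)\le r/(4D)$. An optimal alignment cuts $Y$ into pieces whose edit distances to the blocks of $X$ sum to at most $r/(4D)$. Correcting the length of a piece at most doubles its distance. The resulting realignment $\tilde Y$ satisfies $d'(X,\tilde Y)\le r/2$.

Since $\tilde Y$ is a function of $(X,Y)$, it is a valid attack against $R_0$. As $\tilde Y\in R_0$ implies $Y\in R$, the bound on the Type II error carries over. ∎

**Proof of Corollary 3.9.** The upper bound follows from Theorem 3.8. For the lower bound, let $s=\sqrt{\ln\min\{n/H,\sqrt n\}}$, so that $s\ge2\ln\ln n$. Take $\epsilon=e^{-s/2}$ and $\delta=0.04$ in Theorem 3.5. For large $n$ we have $J\le1.5s$, and
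$$\ln L\le1.5s\,\big(s/2+O(\ln s)\big)\le s^2.$$
Thus $L\le\min\{n/H,\sqrt n\}$. The hard models have $H_{\delta n}(\rho)\ge H$, and no agnostic watermark of level $0.1$ has Type II error at most $0.1$ for all of them at radius $\epsilon n$. Hence $\Pi_{\mathrm{ed}}(H)\ge0.04\,e^{s/2}$. The claim follows for large $n$ from $s^2\ge\frac12\ln(n/H)$. ∎

## E Proof of Theorem 4.2

**Upper bound.** Assume $\gamma>0$, and choose $v$ attaining at least $\gamma/2$ in Definition 4.1. Fix $\rho\in\mathcal Q_0$. Let $u$ range over maps into the unit ball with $u(x,x')=-u(x',x)$, and put $\bar u(x)=\mathbb E\,u(x,X')$. Then
$$\mathbb E\|Av(X)-Av(X')\|=\max_u\ 2\,\mathbb E\langle\bar u(X),Av(X)\rangle .$$
The expression being maximized is bilinear in $(u,A)$. By the minimax theorem, some $u=u_\rho$ satisfies
$$\mathbb E\min_{y\in out(X)}\langle\bar u(X),v(y)\rangle\ge\gamma/4.\tag{6}$$

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and set
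$$R=\Big\{y:\ \sum_j\langle g_j,v(y_j)\rangle\ge k\gamma/20\Big\}.$$
Its level is at most $e^{-k\gamma^2/800}$.

To generate segment $j$, let $\rho$ be its conditional law and draw $x,x'$ independently from $\rho$. Put
$$\psi(x,x')=\|u_\rho(x,x')\|\,\mathrm{sign}\langle g_j,u_\rho(x,x')\rangle.$$
Output $x$ with probability $(1+\psi(x,x'))/2$, and $x'$ otherwise. Given $g_j$, the output equals $x$ with probability $\rho(x)(1+\mathbb E_{X'}\psi(x,X'))$. This averages to $\rho(x)$, so the scheme is distortion-free.

The joint density of text and key is the product of these factors and the Gaussian densities. Hence, given the whole text, the $g_j$ are independent. Each has density at most $2$ with respect to the Gaussian law, and mean $\sqrt{2/\pi}\,\bar u_j(X_j)$, where $\bar u_j$ is the map used for segment $j$.

By (6) and the Azuma–Hoeffding inequality,
$$\sum_j\min_{y\in out(X_j)}\langle\bar u_j(X_j),v(y)\rangle\ge k\gamma/8$$
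except with probability $e^{-k\gamma^2/128}$. Given such a text and any attacked version of it, the score has mean at least $0.09k\gamma$. It is a sum of $k$ independent variables that are sub-Gaussian with an absolute constant. The Type II error is therefore at most $2e^{-\Omega(k\gamma^2)}$, which gives the upper bound.

**Lower bound.** For a pair $S=(\rho,A)$, define $\bar Av=\mathbb E_{X\sim\rho}Av(X)$ and $Dv(x)=Av(x)-\bar Av$ for $x\in\mathrm{supp}\,\rho$. For every $v$ into the unit ball, Definition 4.1 and Jensen's inequality give a pair $S$ with $\mathbb E_\rho\|Dv(X)\|\le\gamma$. Then $\sum_x\|Dv(x)\|\le M\gamma$, and so $\sum_x\|Dv(x)\|^2\le(M\gamma)^2$.

The last sum is continuous in $S$ and linear in the Gram matrix of $v$, which ranges over a compact convex set. By the minimax theorem and Carathéodory's theorem, there is a finitely supported distribution of $S$ such that every Hilbert-space-valued $v$ satisfies
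$$\mathbb E_S\sum_x\|Dv(x)\|^2\le(M\gamma)^2\max_y\|v(y)\|^2.\tag{7}$$
Trivially, we also have $\mathbb E_S\|\bar Av\|^2\le\max_y\|v(y)\|^2$.

Draw $S_1,\dots,S_k$ independently, and use the model $\bigotimes_j\rho_j$ with the attack $\bigotimes_jA_j$. By agnosticism, $R$ is independent of these pairs. Expanding $A_j=\bar A_j+D_j$, the probability that an attacked text $x$ lies in $R$ equals $\sum_{U\subseteq[k]}F_U(x_U)$. Here $F_U$ is obtained from $\mathbf 1_R$ by applying $D_j$ in the coordinates $j\in U$ and $\bar A_j$ in the others.

The map $y\mapsto\mathbf 1\{y\in R\}$ takes values in the unit ball of $L^2(\eta)$. Apply the operator in the first coordinate, with $y_2,\dots,y_k$ fixed. The result is a map from $(y_2,\dots,y_k)$ to a Hilbert space of functions of $(R,S_1)$, and also of $x_1$ with counting measure if $1\in U$. Its values have norm at most $M\gamma$ if $1\in U$, by (7), and at most $1$ otherwise. Repeating this in each coordinate gives
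$$\mathbb E\sum_{x_U}F_U(x_U)^2\le(M\gamma)^{2|U|}.$$
Hence $\mathbb E\max_{x_U}|F_U(x_U)|\le(M\gamma)^{|U|}$. The level constraint gives $\mathbb EF_\emptyset\le\alpha$.

Whatever text the generator chooses, its average power is thus at most $\alpha+(1+M\gamma)^k-1$. For this to reach $1-\beta$ we need $(1+M\gamma)^k\ge1.8$, and therefore $k\ge1/(2M\gamma)$. ∎
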